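\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vy}{\vec{y}}
\newcommand{\vb}{\vec{b}}
\newcommand{\vtau}{\vec{\tau}}
\newcommand{\ms}{{\bf s}}
\newcommand{\mQ}{{\mathcal Q}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mat}{mat}

\begin{document}
\title{Modulation and topology in sparse CDMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a random sparse topology the cavity method predicts the same performance for CDMA codes with and without random modulation. We show that on a fixed topology modulation can be essential, and that it can take the place of a random graph. For binary inputs and Gaussian noise, random signs on every regular topology support any load below the leading order of the channel capacity, provided the signal to noise ratio is large and at most of the order of the chip connectivity. Without modulation this fails, because of congruences in the transmitted signal. On affine planes of fixed characteristic, with growing connectivity and logarithmic load, the optimal bit error rate tends to $0$ with modulation and to $1/2$ without it. A fixed fraction of the spectral efficiency can be lost at any prescribed girth, the fraction and the required connectivity depending on that girth. We then prove that on any topology of girth $g$, whatever its degrees, random modulation over any field other than $\F_2$ gives an expected rank of at least $1-2/\sqrt{g-2}$ times the matching number. For the noiseless adder channel over such a finite field, with known random user activity, the cavity prediction for the entropy is therefore exact on every sequence of regular topologies of fixed connectivity and diverging girth, including in the metastable regime.
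\end{abstract}

\section{Introduction}
In Code Division Multiple Access (CDMA) many users share one band and are told apart by their signatures. A sparse signature code has two ingredients: a topology, which says who transmits on which chip, and a modulation, which gives the sign of each transmission. Analyses normally draw both at random. A designer is more likely to fix the topology, choosing it to avoid short cycles. This paper asks which source of randomness can be given up.

A \emph{topology} $G$ is a simple bipartite graph on $K$ users and $N$ chips, and $\partial\mu$ is the set of users on chip $\mu$. It is $(C,L)$-regular if each user has $C$ chips and each chip has $L$ users, so that the load is $\alpha=K/N=L/C$. Its girth is the length of its shortest cycle. The users send independent uniform bits $b_k=\pm1$ and the base station receives
\begin{equation}
y_\mu=\nu_\mu+\sum_{k\in\partial\mu}s_{\mu k}b_k\;,\qquad s_{\mu k}=\xi_{\mu k}/\sqrt L\;.\label{channel}
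\end{equation}
The noise variables $\nu_\mu$ are independent centred Gaussians of variance $\sigma_0^2$, and $\mQ=1/(2\sigma_0^2)$. In the \emph{modulated} code the $\xi_{\mu k}$ are independent uniform signs, known to the receiver. In the \emph{unmodulated} code they all equal $1$.

We write $\eta=I(\vb;\vy\,|\,\ms)/N$ for the spectral efficiency and $P_b$ for the minimum bit error rate, averaged over users and modulation. Logarithms are to base $2$ unless written $\ln$, and $h$ is the binary entropy. Fano's inequality and the capacity of a single chip give
\begin{equation}
\alpha\,(1-h(P_b))\le\eta\le\min\left\{\alpha,\tfrac12\log(1+2\mQ)\right\}\;.\label{fano}
\end{equation}

Raymond and Saad~\cite{RS} compared the two codes on a random regular topology. Using the cavity method, they found the same thermodynamic and metastable solutions for both, and argued from the resemblance to dense codes that topology matters little. There is a local reason for the agreement. On a tree any signs factorise as $\xi_{\mu k}=\epsilon_\mu\epsilon_k$, and can be absorbed into $y_\mu$ and $b_k$. No calculation on a cycle-free neighbourhood can separate the two codes.

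When the cavity equations have a unique solution, local calculations determine the optimal performance~\cite{MT}. When they have several, the proofs that select one rely on the code being drawn from a random ensemble. This is so for Tanaka's formula~\cite{Tanaka,KM,RP}, and for sparse factor graphs under a convexity hypothesis~\cite{CHL}. For deterministic matrices, universality has been proved for regularised regression and for first order algorithms~\cite{DSL,GJKP}, and the corresponding question for information theoretic limits is raised in~\cite{Maleki}. In spin glasses, random couplings make the topology irrelevant on vertex transitive graphs as the degree diverges~\cite{MMP}.

\subsection{Overview of results for the Gaussian channel}
With modulation, every topology attains the upper bound in (\ref{fano}) to leading order.

\begin{theorem}\label{th:mod}
Let $0<\varepsilon<\frac12$, $3^{1/\varepsilon^2}\le\mQ\le L$ and $\alpha\le(\frac12-\varepsilon)\log\mQ$. On every $(C,L)$-regular topology the modulated code satisfies
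\[
P_b\le\left(h(\mQ^{-\varepsilon})+2\mQ^{-\varepsilon}\right)/\varepsilon\;.
\]
\end{theorem}

Without modulation this is false for a standard design. In a \emph{plane topology} the users are the points of $\F_L^2$, and the chips are the lines $\{(t,a+vt):t\in\F_L\}$, where $a$ is arbitrary and $v$ belongs to a chosen set of $C$ slopes. It is $(C,L)$-regular, and two users share at most one chip. The failure persists at any prescribed girth.

\begin{theorem}\label{th:unmod}
Fix a prime $p$, let $L\to\infty$ through powers of $p$, and let $C$ be such that $1\le\alpha\le\log L$. The following bounds hold for the unmodulated code at every $\mQ$, and also without noise.

(a) On every plane topology, $\eta=O(\sqrt{\log L\,\log\log L})$.

(b) For every $g$ there is $c=c(p,g)\in(0,\frac14)$ such that, for all large $L$, there are $(C,L)$-regular topologies of girth at least $g$, with arbitrarily many users, on which $\eta\le(\frac12-2c)\log L$.
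\end{theorem}

Combining the two theorems with (\ref{fano}) separates the codes on one and the same graph.

\begin{corollary}\label{cor:sep}
Let $L\to\infty$ through powers of $p$, with $\mQ=L^\beta$ and $C=\lceil L/((\frac12-\varepsilon)\log\mQ)\rceil$, where $0<\beta\le1$ and $0<\varepsilon<\frac12$ are fixed. The modulated code has $P_b\to0$ on all $(C,L)$-regular topologies. The unmodulated code has $P_b\to\frac12$ on plane topologies. For $\beta=1$ and $\varepsilon=c$, it has $\liminf h(P_b)\ge2c$ on the topologies of Theorem~\ref{th:unmod}(b).
\end{corollary}

This does not contradict~\cite{RS}, which concerns random topologies. It shows that no fixed bound on the girth can replace that randomness for all connectivities. In the corollary the load and the signal to noise ratio grow with $L$, and $L$ must be large in terms of $g$.

\subsection{A sparse model over a finite field}
The loss in Theorem~\ref{th:unmod} is arithmetic: the code matrix is highly degenerate modulo powers of $p$. It is natural to ask whether modulation removes degeneracy over a field altogether, even at small connectivity. Our last theorem says that it does, up to an error depending on the girth alone.

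The topology of a matrix is the graph of its non-zero entries, with rows as chips and columns as users. Let $\mat(G)$ be the size of a maximum matching. No matrix with topology $G$ has rank above $\mat(G)$, since a non-zero minor contains a matching.

\begin{theorem}\label{th:rank}
Let $\F$ be a field and $\Gamma\neq\{1\}$ a finite subgroup of $\F^*$. Let $A$ be any matrix over $\F$ whose topology $G$ has girth at least $g$, where $g\ge4$ is even. Put $\tilde A_{\mu k}=\xi_{\mu k}A_{\mu k}$, with the $\xi_{\mu k}$ independent and uniform on $\Gamma$. Then
\begin{equation}
\E\rank\tilde A\ge\left(1-\frac{2}{\sqrt{g-2}}\right)\mat(G)\;.\label{rank}
\end{equation}
\end{theorem}

In characteristic other than $2$ one may take $\Gamma=\{\pm1\}$. There is no assumption on degrees, expansion or field size. The error cannot be smaller than $1/g$, which is its value for random signs on a cycle of length $g$.

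The theorem determines the entropy of a finite field version of (\ref{channel}). Each user is active independently with probability $\rho\in(0,1]$, and the receiver knows who is active. Active users send independent uniform symbols of a finite field $\F$, the others send $0$, and $y_\mu=\sum_{k\in\partial\mu}\xi_{\mu k}b_k\in\F$ is received without noise. This is also the problem of erasure decoding for a parity check code with random edge labels. Define
\begin{align}
\Phi(x)={}&\rho\left(1-(1-x)^{L-1}\right)^C\nonumber\\
&-\frac CL\left(1-(1-x)^L-Lx(1-x)^{L-1}\right)\;.\label{Phi}
\end{align}
Its stationary points in $[0,1)$ are the solutions of the cavity equation $x=\rho(1-(1-x)^{L-1})^{C-1}$, and its values there are their Bethe entropies.

\begin{corollary}\label{cor:bethe}
Fix $C,L\ge2$, $\rho$, a finite field $\F\ne\F_2$ and a subgroup $\Gamma\ne\{1\}$ of $\F^*$. On every sequence of $(C,L)$-regular topologies of diverging girth, with independent uniform modulation from $\Gamma$,
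\[
\frac{H(\vb\,|\,\vy,\xi,\text{activity})}{K\log|\F|}\longrightarrow\max_{0\le x\le\rho}\Phi(x)\;.
\]
\end{corollary}

For $C=3$ and $L=6$, belief propagation is trapped in a bad solution once $\rho$ exceeds about $0.429$, whereas the good solution $x=0$ remains the maximiser up to about $0.488$~\cite{MMU}. Corollary~\ref{cor:bethe} shows that with modulation the second threshold, like the first, is the same for all topologies of diverging girth.

The closest earlier results assume a random topology. They are the Maxwell construction of M\'easson, Montanari and Urbanke~\cite{MMU}, and the rank formula of Coja-Oghlan et al.~\cite{CEGHR}, which is insensitive to the field and the non-zero entries. Theorem~\ref{th:rank} exchanges these roles, with an arbitrary graph and random entries. The rank equals $\mat(G)$ for generic entries~\cite{Edmonds}, and rational ranks of bounded integer matrices are accessible by spectral methods~\cite{Luck}. Neither argument covers a fixed small field such as $\F_3$.

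\section{Nature of the loss without modulation}
A chip of the unmodulated code counts the users on a line who send $+1$. This count fluctuates on the scale $\sqrt L$, and so appears to carry $\frac12\log L$ bits. We show that the low order digits of the counts, taken over all chips, carry almost no information.

The divisibility behind this is known in finite geometry. Chandler, Sin and Xiang~\cite{CSX} determined the invariant factors of point--line incidence matrices using $p$-adic monomials. Blocks of zero digits were used modulo $p$ by Guo, Kopparty and Sudan~\cite{GKS} to construct lifted codes. We borrow both ideas and prove the estimates we need directly.

\subsection{Congruences in the received signal}
\begin{lemma}\label{lem:entropy}
In a $(C,L)$-regular topology, let $B$ be the $0/1$ incidence matrix of all but $N'$ of the chips. Let $M\le\sqrt L$ be a positive integer, and suppose that $Bx\bmod M$ takes at most $M^r$ values for $x\in\Z^K$. Then the unmodulated code satisfies
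\begin{equation}
\eta\le\log\frac{\sqrt L}{M}+3+\frac rN\log M+\frac{N'}N\log(L+1)\;.\label{entropy}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The noiseless signal is a function of the counts $n_\mu=\sum_{k\in\partial\mu}(1+b_k)/2$, so $N\eta$ is at most their joint entropy. Each of the $N'$ excluded counts has $L+1$ values. The residues of the others have joint entropy at most $r\log M$. Each quotient $\lfloor n_\mu/M\rfloor$ has standard deviation at most $\sqrt L/(2M)+\frac12\le\sqrt L/M$. An integer variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$~\cite{CT}, so each quotient contributes at most $\log(\sqrt L/M)+3$.
\end{IEEEproof}

Write $q=L=p^f$ and $M=p^j$, with $1\le j\le f/2$. Let $\mR$ be the Galois ring of characteristic $p^j$ with residue field $\F_q$. It is a free module of rank $f$ over $\Z/M$. Let $T:\F_q\to\mR$ be the Teichm\"uller map, which is multiplicative and satisfies $T(x)\equiv x\pmod p$ and $T(x)^q=T(x)$. Elements congruent modulo $p$ have $q$th powers congruent modulo $pq$. Hence, in $\mR$,
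\begin{equation}
T(a+vt)=\left(T(a)+T(v)T(t)\right)^q\;.\label{teich}
\end{equation}
With the convention $0^0=1$, we also have
\begin{equation}
\sum_{t\in\F_q}T(t)^E=0\quad\text{unless }E\in\{q-1,2(q-1),\dots\}\;.\label{power}
\end{equation}
For $E=0$ the sum is $q=0$. If $q-1$ does not divide $E$, the sum is unchanged on multiplication by $T(\gamma)^E$, where $\gamma$ generates $\F_q^*$, and $T(\gamma)^E-1$ is a unit.

For $d\in\{0,\dots,q-1\}^m$ let $\phi_d(x)=\prod_{i=1}^mT(x_i)^{d_i}$. These monomials reduce modulo $p$ to a basis of the functions $\F_q^m\to\F_q$, so they form a basis of the functions $\F_q^m\to\mR$.

\begin{lemma}\label{lem:count}
Let $B$ be the incidence matrix of a family of lines in $\F_q^m$. If all but at most $r$ of the monomials sum to zero in $\mR$ on every line of the family, then $Bx\bmod M$ takes at most $M^r$ values.
\end{lemma}
\begin{IEEEproof}
The image of $B$ over $\mR$ has at most $r$ generators, and so at most $M^{fr}$ elements. It is a direct sum of $f$ copies of the image over $\Z/M$.
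\end{IEEEproof}

\subsection{The affine plane}
\begin{IEEEproof}[Proof of Theorem~\ref{th:unmod}(a)]
Let $D(n)$ be the base $p$ digit sum of $n$ divided by $p-1$, and let $[n]$ be the least non-negative residue of $n$ modulo $q-1$. Replacing $uq+w$ by $u+w$, where $0\le w<q$, preserves the residue and does not increase the digit sum. Thus $D(n)\ge D([n])$ for $n\ge0$.

By (\ref{teich}), the sum of $\phi_d$ on the line $\{(t,a+vt)\}$ is
\[
\sum_{e=0}^{d_2q}\binom{d_2q}{e}T(a)^{d_2q-e}\,T(v)^e\sum_tT(t)^{d_1+e}\;.
\]
By (\ref{power}), only $e\equiv-d_1\pmod{q-1}$ contributes. For such $e$, Legendre's formula gives the exponent of $p$ in the binomial coefficient as
\begin{multline}
D(e)+D(d_2q-e)-D(d_2)\\
\ge D([-d_1])+D([d_1+d_2])-D(d_2)\;.\label{valuation}
\end{multline}
The right hand side does not depend on the line.

Choose $d$ uniformly and put $\Delta=\sqrt{f\ln f}$. For $n$ uniform on $\{0,\dots,q-1\}$, $D(n)$ is a sum of $f$ independent variables in $[0,1]$ of mean $\frac12$. By Hoeffding's inequality it deviates from $f/2$ by more than $\Delta$, in a given direction, with probability at most $f^{-2}$. Each of $[-d_1]$ and $[d_1+d_2]$ takes any one value with probability at most $2/q$. So (\ref{valuation}) is at least $f/2-3\Delta$, except with probability at most $5/f^2$.

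Lemma~\ref{lem:count} therefore applies with $j=\lfloor f/2-3\Delta\rfloor$ and $r=5K/f^2$. Since $\alpha\le f\log p$, Lemma~\ref{lem:entropy} with $N'=0$ gives
\[
\eta\le(3\sqrt{f\ln f}+1)\log p+3+\tfrac52(\log p)^2\;,
\]
as required.
\end{IEEEproof}

\subsection{Topologies of any girth}
A plane contains many triangles. To avoid short cycles we take a sparse random family of lines in a space of higher dimension. A weaker congruence still holds there, for all lines at once.

\begin{lemma}\label{lem:lines}
For all $p$ and $m$ there is $c_0>0$ with the following property. For large $f$ one can choose $M=p^j$ with $q^{c_0}\le M\le\sqrt q$ such that all but a fraction at most $q^{-c_0}$ of the monomials sum to zero in $\mR$ on every line of $\F_q^m$.
\end{lemma}
\begin{IEEEproof}
Fix $\ell$ with $p^\ell\ge3m$. Among the lowest $\lfloor f/2\rfloor$ digit positions mark $\lfloor f/(2\ell)\rfloor$ disjoint blocks, each of $\ell$ consecutive positions. Call a block \emph{empty} for $d$ if all the digits of $d_1,\dots,d_m$ in it vanish. For uniform $d$ the number of empty blocks is binomial, with mean $\theta=\lfloor f/(2\ell)\rfloor p^{-m\ell}$. Put $j=\lfloor\theta/2\rfloor$. By Chernoff's bound, fewer than $j$ blocks are empty with probability at most $\exp(-\theta/8)$. As $\theta$ grows linearly in $f$, it suffices to show that $\phi_d$ sums to zero on every line whenever $d$ has at least $j$ empty blocks.

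Expand the sum on the line $\{a+tv\}$ using (\ref{teich}). By (\ref{power}), each surviving term is a multiple of $\prod_i\binom{d_iq}{e_i}$, where $\sum_ie_i$ is a positive multiple of $q-1$. Write $e_i=u_iq+w_i$ with $0\le u_i,w_i<q$. Then
\begin{equation}
\sum_i(u_i+w_i)=\kappa(q-1)\;,\qquad1\le\kappa\le2m\;.\label{kappa}
\end{equation}
By Kummer's theorem, the exponent of $p$ in the product is the total number of carries in the $m$ additions $e_i+(d_iq-e_i)$. We show that there are at least $j$. At a position where $d_iq$ has digit $0$, either a carry leaves the position, or the incoming carry and both summand digits vanish.

Suppose some $w_i$ has a non-zero digit among its lowest $\lfloor f/2\rfloor$ positions. The lowest $f$ digits of $d_iq$ vanish, so a carry leaves that position and every later one up to $f-1$. This gives at least $f/2\ge j$ carries.

Otherwise $p^{\lfloor f/2\rfloor}$ divides every $w_i$. Take an empty block, with positions $z,\dots,z+\ell-1$, and suppose that no addition has a carry leaving any of the positions $f+z,\dots,f+z+\ell-1$. Then every $u_i$ has zero digits throughout the block. Modulo $p^{z+\ell}$, the left side of (\ref{kappa}) is congruent to some $n$ with $0\le n<mp^z$, and the right side to $-\kappa$. This is impossible, because
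\[
0<n+\kappa<3mp^z\le p^{z+\ell}\;.
\]
Each empty block thus supplies a carry, and distinct blocks supply distinct carries.
\end{IEEEproof}

\begin{lemma}\label{lem:girth}
Fix an even $g\ge4$, let $q\to\infty$, and let $q/\log q\le C\le q$. There are $(C,q)$-regular topologies of girth at least $g$, with arbitrarily many users, which after the removal of a fraction $o(1)$ of their chips consist of disjoint copies of one family of lines in $\F_q^g$.
\end{lemma}
\begin{IEEEproof}
Put $N_0=Cq^{g-1}$. Each point lies on $J\ge q^{g-1}$ lines. Keep each line independently with probability $\pi=(C-C^{2/3})/J$. With high probability $(1-o(1))N_0$ lines are kept. A given point lies on more than $C$ of them with probability at most $\exp(-C^{1/3}/3)$, so with high probability no point does.

A cycle of length $2n$ is determined by its sequence of $n$ points. For $2n<g$ the expected number of such cycles is at most $(q^g\pi)^n\le q^{2n}\le q^{g-2}$. With high probability there are therefore $o(N_0)$ cycles shorter than $g$. Deleting one line from each leaves a graph $G_0$ of girth at least $g$, with $(1-o(1))N_0$ chips of degree $q$ and with user degrees at most $C$.

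Add new chips until there are $N_0$, and attach them by new edges so as to obtain a $(C,q)$-regular multigraph $G_1$. This is possible because $qN_0=Cq^g$. Free groups are residually finite. Hence there are arbitrarily large finite groups $\Lambda$ with elements $\gamma_e$, one for each new edge $e$, such that no non-empty reduced word of length below $g$ in the $\gamma_e^{\pm1}$ is trivial. Form a cover of $G_1$ with vertex set $V(G_1)\times\Lambda$. An old edge joins $(k,\lambda)$ to $(\mu,\lambda)$, and a new edge $e$ joins $(k,\lambda)$ to $(\mu,\lambda\gamma_e)$. The cover is regular, and its old chips form $|\Lambda|$ copies of $G_0$.

Suppose it had a cycle shorter than $g$, a double edge counting as a cycle. This projects to a closed non-backtracking walk, which must use a new edge since $G_0$ has girth at least $g$. The word read along the walk is trivial in $\Lambda$, and so is not reduced. Thus two successive traversals of new edges use the same edge in opposite directions. Between them lies a non-empty closed non-backtracking walk in $G_0$ of length below $g$, which is a contradiction.
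\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:unmod}(b)]
We may take $g\ge4$ even. Use the topology of Lemma~\ref{lem:girth}, and apply Lemmas~\ref{lem:count} and~\ref{lem:lines}, with $m=g$, to each copy of $G_0$. The hypothesis of Lemma~\ref{lem:entropy} then holds with $M\ge L^{c_0}$, $r=KL^{-c_0}$ and $N'=o(N)$. Since $\alpha\le\log L$, we obtain $\eta\le(\frac12-c_0+o(1))\log L$. Take $c=c_0/3$.
\end{IEEEproof}

Reducing modulo $p$, the unmodulated matrices of these topologies have rank $o(N)$ over $\F_p$. Hall's theorem gives $\mat(G)=N$. For odd $p$, Theorem~\ref{th:rank} shows that random signs raise the expected rank to at least $(1-2/\sqrt{g-2})N$.

\section{Modulation in place of a random topology}
\subsection{Error patterns on the Gaussian channel}
The proof of Theorem~\ref{th:mod} is a union bound, from which the topology is removed by Finner's inequality~\cite{Finner}. This states that if each user lies on exactly $C$ chips, then for any non-negative functions $F_\mu$,
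\begin{equation}
\sum_S\prod_\mu F_\mu(S\cap\partial\mu)\le\prod_\mu\Bigl(\sum_{S'\subseteq\partial\mu}F_\mu(S')^C\Bigr)^{1/C},\label{finner}
\end{equation}
where $S$ ranges over all sets of users.

\begin{IEEEproof}[Proof of Theorem~\ref{th:mod}]
Let $\hat S$ be the set of errors of the maximum likelihood detector, so that $KP_b\le\E|\hat S|$. Let $\vtau$ differ from $\vb$ exactly on $S$. Given the code and the bits, the probability that $\hat S=S$ is at most $\exp(-|\ms(\vb-\vtau)|^2/(8\sigma_0^2))$. Averaging over the modulation gives
\[
P(\hat S=S)\le\prod_\mu w(|S\cap\partial\mu|)\;,\quad w(n)=\E\,e^{-\mQ X_n^2/L}\;,
\]
where $X_n$ is a sum of $n$ independent signs. Apply (\ref{finner}) with $F_\mu(S')=2^{\varepsilon|S'|/C}w(|S'|)$. As $N/C=K/L$,
\[
\E\,2^{\varepsilon|\hat S|}\le\Psi^{K/L}\;,\qquad\Psi=\sum_{n=0}^L\binom Ln2^{\varepsilon n}w(n)^C\;.
\]
By Jensen's inequality, $P_b\le(\log\Psi)/(\varepsilon L)$.

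No value of $X_n$ has probability above $n^{-1/2}$. Also $\sum_{t\in\Z}e^{-\mQ t^2/L}\le1+\sqrt{\pi L/\mQ}\le3\sqrt{L/\mQ}$, since $\mQ\le L$. Put $\delta=\mQ^{-\varepsilon}<\frac12$. For $n\ge\delta L$ we get
\[
w(n)\le3\mQ^{-(1-\varepsilon)/2}\le\mQ^{-(1+\varepsilon)(1/2-\varepsilon)}\le2^{-(1+\varepsilon)\alpha}\;,
\]
using $\mQ^{\varepsilon^2}\ge3$. Thus $w(n)^C\le2^{-(1+\varepsilon)L}$, and these terms contribute at most $1$ to $\Psi$. The terms with $n<\delta L$ contribute at most $2^{L(h(\delta)+\varepsilon\delta)}$. Hence
\[
\log\Psi\le1+L(h(\delta)+\varepsilon\delta)\le L(h(\delta)+2\delta)\;,
\]
which proves the theorem.
\end{IEEEproof}

\subsection{Sources of rank deficiency}
To prove Theorem~\ref{th:rank} we build the matrix one matched pair at a time. Rank is lost only when the rest of the system ties the symbol of the new user to the interference on the new chip. Such a tie is sensitive to the modulation in each of $g/2-1$ disjoint layers of chips. On the other hand, it is described by a subspace of $\F^2$, which can shrink only twice as chips are added.

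The first observation is akin to the gauge argument for disorder chaos in spin glasses~\cite{Chatterjee}. The second is akin to the relation between influences and the slope of an EXIT curve~\cite{Kudekar}. The Efron--Stein inequality and Russo's formula, used below, are in~\cite{BLM}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:rank}]
Keep only the rows and columns of a maximum matching. We may then assume that $A$ is $n\times n$, with $n=\mat(G)$ and non-zero diagonal.

For $t,u\in[0,1]$, put each index in a set $S$ independently with probability $t$. Put each index of $S$ in a set $R$ independently with probability $u$. Let $\tilde A[R,S]$ be the submatrix with rows $R$ and columns $S$, and define the polynomial
\[
\Omega(t,u)=\E\bigl(|R|-\rank\tilde A[R,S]\bigr)\;.
\]
For an index $i$ write $R_i=R\setminus\{i\}$ and $S_i=S\setminus\{i\}$, and define a subspace of $\F^2$ by
\[
W_i=\Bigl\{\Bigl(x_i,\sum_{k\in S_i}\tilde A_{ik}x_k\Bigr):x\in\ker\tilde A[R_i,S_i\cup\{i\}]\Bigr\}\;.
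\]
Call $W_i$ \emph{oblique}, of slope $\omega$, if it equals $\{(z,\omega z):z\in\F\}$ with $\omega\ne0$. Let $\pi_i(t,u)$ be the probability that it is oblique.

\emph{Step 1: rank is lost only at oblique spaces.} By Russo's formula, $\partial_t\Omega$ is the sum over $i$ of the mean change in $|R|-\rank\tilde A[R,S]$ when $i$ joins $S$. Inserting column $i$ alone cannot increase this quantity. Inserting column $i$ and then row $i$ increases it by at most $1$, and does so only if neither insertion raises the rank.

If the column does not raise the rank, some kernel vector has $x_i\ne0$. If the row then does not raise it, $\tilde A_{ii}z+z'=0$ for all $(z,z')\in W_i$. Together these force $W_i$ to be oblique of slope $-\tilde A_{ii}$. Since $\xi_{ii}$ is independent of $W_i$ and $|\Gamma|\ge2$, this has probability at most $\pi_i/2$. As $\Omega(0,u)=0$,
\begin{equation}
\Omega(1,u)\le\frac12\sum_i\int_0^1\pi_i(t,u)\,dt\;.\label{step1}
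\end{equation}

\emph{Step 2: every layer randomises the slope.} Take a non-trivial complex character $\chi$ of $\Gamma$. By choosing coset representatives, extend it to a function of modulus one on $\F^*$ such that $\chi(\lambda\omega)=\chi(\lambda)\chi(\omega)$ for $\lambda\in\Gamma$. Fix $i$. Let $\psi=\chi(\omega)$ if $W_i$ is oblique of slope $\omega$, and $\psi=0$ otherwise. Then $\E|\psi|^2=\pi_i$.

Measure distances from user $i$ in the topology with chip $i$ deleted. By the girth assumption, the other users of chip $i$ are at distance at least $g-2$. For $1\le r\le g/2-1$, let $B_r$ be the set of chips at distance $2r-1$.

Given $\lambda\in\Gamma$, multiply by $\lambda$ the modulation on the edges between $B_r$ and the users at distance $2r-2$. On the rows other than $i$, this is the same as multiplying all columns at distance at most $2r-2$ by $\lambda$, and all rows at distance at most $2r-3$ by $\lambda^{-1}$. Kernel vectors are therefore multiplied by $\lambda^{-1}$ on those columns and are unchanged elsewhere. The columns concerned include $i$, but no other user of chip $i$. Hence $W_i$ is transformed by $(z,z')\mapsto(\lambda^{-1}z,z')$, and $\psi$ is multiplied by $\chi(\lambda)$.

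This operation preserves the law of the modulation and touches only the chips of $B_r$. Choosing $\lambda$ with $\chi(\lambda)\ne1$, we find
\begin{equation}
\E\bigl[\psi\,\big|\,R,S,(\xi_{\mu k})_{\mu\notin B_r}\bigr]=0\;.\label{centred}
\end{equation}

\emph{Step 3: oblique spaces are rare.} For $\mu\in R_i$, let $W_i^\mu$ and $\psi^\mu$ be defined with row $\mu$ deleted. They do not depend on the modulation of that row. By (\ref{centred}) and the Efron--Stein inequality, applied conditionally to the independent rows in $B_r\cap R_i$,
\[
\pi_i\le\E\sum_{\mu\in B_r\cap R_i}|\psi-\psi^\mu|^2\;.
\]
Now $W_i\subseteq W_i^\mu$. If the two spaces are equal then $\psi=\psi^\mu$. If not, their dimensions differ and at most one of them is oblique. In both cases
\[
|\psi-\psi^\mu|^2\le\dim W_i^\mu-\dim W_i\;.
\]
Summing over the disjoint layers and using Russo's formula in $u$ gives
\begin{align*}
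\left(\tfrac g2-1\right)\pi_i&\le\E\sum_{\mu\in R_i}\left(\dim W_i^\mu-\dim W_i\right)\\
&=-u\,\partial_u\,\E\dim W_i\;.
\end{align*}
Since $0\le\dim W_i\le2$, for every $t$ we have
\begin{equation}
\int_0^1\pi_i(t,u)\,\frac{du}u\le\frac4{g-2}\;.\label{step3}
\end{equation}

\emph{Step 4: averaging.} At $t=1$ all columns are present, and deleting rows cannot raise the rank. So for every $u$,
\[
n-\E\rank\tilde A\le(1-u)n+\Omega(1,u)\;.
\]
Put $u=e^{-v}$, so that $1-u\le v$, and average over $v\in[0,a]$. By (\ref{step1}) and (\ref{step3}),
\[
n-\E\rank\tilde A\le n\left(\frac a2+\frac2{a(g-2)}\right)\;.
\]
The choice $a=2/\sqrt{g-2}$ gives (\ref{rank}).
\end{IEEEproof}

\subsection{Selection of the thermodynamic solution}
It remains to evaluate the matching number, for which we use a theorem of Bordenave, Lelarge and Salez~\cite{BLS}. Suppose that bipartite graphs of bounded degree converge locally to the two-type unimodular Galton--Watson tree whose user and chip degrees have generating functions $U$ and $V$. Then the fraction of users left unmatched by a maximum matching converges to the maximum over $t\in[0,1]$ of
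\begin{multline}
U\left(1-\frac{V'(1-t)}{V'(1)}\right)\\
-\frac{U'(1)}{V'(1)}\bigl(1-V(1-t)-tV'(1-t)\bigr)\;.\label{bls}
\end{multline}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:bethe}]
Let $G'$ be the subgraph formed by the chips and the $K'$ active users, and let $\tilde A$ be its modulated matrix. The posterior is uniform on a coset of $\ker\tilde A$, so the conditional entropy is $\E(K'-\rank\tilde A)\log|\F|$. Deleting users cannot lower the girth. Theorem~\ref{th:rank} therefore gives $\E\rank\tilde A=\E\mat(G')-o(K)$.

Because the degrees are bounded, the frequency of any given finite neighbourhood in $G'$ has variance $O(1/K)$. Because the girth diverges, $G'$ converges locally in probability to the tree with $U(z)=z^C$ and $V(z)=(1-\rho+\rho z)^L$. Also $K'/K\to\rho$. Multiplying (\ref{bls}) by $\rho$ and putting $x=\rho t$ gives (\ref{Phi}). Thus $(K'-\mat(G'))/K\to\max_{0\le x\le\rho}\Phi(x)$ in probability, and by boundedness also in mean.
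\end{IEEEproof}

\section{Conclusion}
Modulated and unmodulated sparse codes are identical on trees, but on a designed topology they can behave very differently. At high load and signal to noise ratio, an unmodulated affine plane retains a vanishing fraction of the spectral efficiency that random signs achieve on the same graph. Part of this loss survives at any prescribed girth. Random signs prevent it, to leading order, on every regular topology. Over any finite field other than $\F_2$ more is true: for the noiseless adder channel, modulation and diverging girth alone make the cavity prediction for the entropy exact.

We have not proved the analogue of this last statement for the Gaussian channel at fixed connectivity, nor does our separation reach fixed load and signal to noise ratio. The obstacle in the first case is Step 2, since the gauge transformation would also have to act on the noise inside each layer. It would also be useful to know whether the error in Theorem~\ref{th:rank} can be reduced to order $1/g$.

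\end{document}
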